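# Deterministic Complexity of Finite Min-Max Problems with Partially Inexact Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract** A partially inexact oracle for the maximum of $N$ convex functions scans the components and stops at the first one that exceeds a target level. We ask how many component evaluations this can save when a deterministic method chooses the trial points, the levels and the scanning order. For Lipschitz components on the unit ball of $\mathbb R^n$, with $n$ large, the asymptotic worst-case cost per digit of accuracy is $n\min\{n,N\}$, up to a factor $O(\ln^2 n)$. The lower bound holds for every accuracy $\epsilon\le n^{-2}$. Thus for $N\le n$, the center of gravity method with complete scans is nearly optimal in this range. The upper bound has an additive term linear in $N$, whose coefficient depends only on $n$. Only evaluations are counted, and the lower bound is not claimed for randomized methods.

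## 1 Introduction

We study the finite min-max problem
$$f_*:=\min\{f(u):u\in C\},\qquad f:=\max_{i\in Z}F_i,\qquad Z:=\{1,\dots,N\}. \tag{1.1}$$
Here $C$ is the Euclidean unit ball of $\mathbb R^n$, and each $F_i:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz on $C$. An *evaluation* at $(i,u)\in Z\times C$ returns $F_i(u)$ and a subgradient of $F_i$ at $u$.

The basic example of a partially inexact oracle in Kiwiel [12], which comes from Gaudioso et al. [8], receives a point $u$ and a level $\lambda$. It scans the components in any order, and stops as soon as it finds one with $F_i(u)>\lambda$. Bundle methods still converge with such oracles [12, 15]. The purpose of stopping early is to save work, so it is natural to ask how much can be saved with the best points, levels and orders.

Let $W(n,N,\epsilon)$ be the least number of evaluations with which a deterministic method finds $u\in C$ satisfying $f(u)\le f_*+\epsilon$ on every instance of (1.1). Other computations are free. A scan is a sequence of evaluations, and a scan with $\lambda=-\infty$ evaluates only its first component. Hence $W$ is exactly the least total work of the scanning oracle when the method controls the order.

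The center of gravity method with complete scans [14] gives
$$W(n,N,\epsilon)=O\big(nN\ln(1/\epsilon)\big)\qquad(\epsilon\le 1/2). \tag{1.2}$$
For $\epsilon\le n^{-2}$, the classical lower bound is of order $N+n\ln(1/\epsilon)$: every component must be examined, and a single function already costs $n\ln(1/\epsilon)$ [14]. This leaves room for anything from one to $N$ evaluations per cut. We show that the right number is about $\min\{n,N\}$.

**Theorem 1.1** *There are absolute constants $c,c',n_0>0$, and constants $c_n$ depending only on $n$, such that the following hold for all $N\ge1$.*

(1) *If $n\ge n_0$ and $0<\epsilon\le n^{-2}$, then*
$$W(n,N,\epsilon)\ \ge\ c\left(\frac{nN}{\ln n}+\frac{n\min\{n,N\}}{\ln^2 n}\,\ln\frac1\epsilon\right).$$

(2) *If $n\ge1$ and $0<\epsilon\le1/2$, then*
$$W(n,N,\epsilon)\ \le\ c'\,n\min\{n,N\}\ln\frac1\epsilon+c_nN .$$

For $n\ge n_0$ and $\epsilon\le n^{-2}$, Theorem 1.1 and (1.2) determine $W$ within a factor $O(\ln^2n)$ in three regimes:

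- If $N\le n$, early stopping saves at most this factor.
- The same is true for every $N$ if $\epsilon\ge n^{-14}$.
- If $N>n$ and $\ln(1/\epsilon)\ge c_nN$, the possible saving over (1.2) is about $N/n$.

For each fixed $n$ we also obtain $W=\Theta(N+\ln(1/\epsilon))$.

Our main contribution is the lower bound. The closest results concern large dimensions. Carmon et al. [3] proved a lower bound $\Omega(N\epsilon^{-2/3})$ for (1.1), valid for randomized methods, and a nearly matching upper bound for large $N$. For small dimensions they quote (1.2). See [9] for recent dimension-free methods. Woodworth and Srebro [16] treated finite sums. We use their idea of placing each link of a chain in components that were not queried in the current round.

In these constructions a new direction is either orthogonal to all previous queries or random. The dimension must therefore exceed the number of queries, or be polynomially larger than the number of rounds. We instead split each link among logarithmically many components, so that each part is hidden only from the queries made to its own component. This allows order $n/\ln n$ rounds in dimension $n$, however large $N$ is. We then repeat the chain on smaller scales, in the spirit of [14]. The same argument shows that complete passes are nearly optimal for deterministic minimization of finite sums, provided $n$ is at least a constant multiple of $\ln(nN)$ and the accuracy is polynomially small (Corollary 3.3).

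For the upper bound, the closest results are the following. Gao et al. [7] obtained an additive bound of the form $N+\ln(1/\epsilon)$ for finding the largest of $N$ numbers by unary tests. Clarkson [6] reduced problems with many constraints to small subproblems by random sampling and reweighting. The derandomization in [5] needs more than black-box access. Chan [4] solved planar convex programs deterministically with $O(N\log N)$ exact primitive operations. Solving such subproblems separately would cost a factor $\ln(1/\epsilon)$ for each of them. We borrow the reweighting idea, but serve all subproblems with a single cutting-plane process, which does not need to know $f_*$.

Section 2 constructs the resisting oracle, and §3 derives the lower bounds. Section 4 analyzes a level method that tolerates incomplete scans. In §5 we choose these scans and prove the upper bound.

## 2 A resisting oracle

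In this section $N\ge4$, $p\ge2$, and $\mathbb B$ is the unit ball of $\mathbb R^p$.

### 2.1 Splitting a vector among few components

The set $Q_i$ below will consist of the points at which component $i$ has been queried. The union of these sets may span $\mathbb R^p$. Only their average size matters.

**Lemma 2.1** *Let $\delta\in(0,1)$ and $m:=\lceil2\log_2(1/\delta)\rceil$. Let $Q_1,\dots,Q_N\subset\mathbb B$ be finite sets of average cardinality $\bar q$. Every subspace $E^0\subset\mathbb R^p$ has a subspace $E$, of codimension at most $4\bar q\ln(1+\delta^{-2})$ in $E^0$, with the following property. For each unit $v\in E$ and each $J\subset Z$ with $|J|\ge N/2$, there are $i_1,\dots,i_m\in J$ and $a_1,\dots,a_m\in E$ such that*
$$|a_k|\le1,\qquad \Big|v-\sum_{k=1}^ma_k\Big|\le\delta,\qquad |\langle a_k,q\rangle|\le\delta\quad\text{for all }q\in Q_{i_k}. \tag{2.1}$$

*Proof* For a subspace $E$, let the columns of $Y_i$ be the orthogonal projections on $E$ of the vectors $q/\delta$, $q\in Q_i$. Put
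$$P_i:=Y_i(I+Y_i^TY_i)^{-1}Y_i^T,\qquad \phi(E):=\frac1N\sum_i\ln\det(I+Y_i^TY_i).$$
If $Q_i=\emptyset$, take $P_i=0$ and determinant 1. Then $0\preceq P_i\preceq I$, and the range of $P_i$ lies in $E$. Hadamard's inequality gives $0\le\phi(E)\le\bar q\ln(1+\delta^{-2})$.

Start with $E=E^0$. While some unit $w\in E$ has $\frac1N\sum_i\langle w,P_iw\rangle>\frac14$, replace $E$ by $E\cap w^\perp$. This subtracts $Y_i^Tww^TY_i$ from $Y_i^TY_i$, and so multiplies the $i$th determinant by $1-\langle w,P_iw\rangle$. Hence $\phi$ decreases by more than $1/4$. After at most $4\bar q\ln(1+\delta^{-2})$ replacements we have $\frac1N\sum_iP_i\preceq\frac14I$.

Set $r_0:=v$. Given $r_{k-1}\in E$, averaging over $J$ yields $i_k\in J$ with
$$|P_{i_k}r_{k-1}|^2\le\langle r_{k-1},P_{i_k}r_{k-1}\rangle\le\tfrac12|r_{k-1}|^2 .$$
Put $r_k:=P_{i_k}r_{k-1}$ and $a_k:=(I-P_{i_k})r_{k-1}\in E$. Then $|a_k|\le1$, and $v-\sum_ka_k=r_m$ has norm at most $\delta$.

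Finally, $Y_i^T(I-P_i)=(I+Y_i^TY_i)^{-1}Y_i^T$ has singular values of the form $s/(1+s^2)\le1$. Thus $|Y_{i_k}^Ta_k|\le1$. Since $a_k\in E$, the entries of this vector are $\langle a_k,q\rangle/\delta$. □

### 2.2 Hiding a chain

Fix $\beta\in(0,p^{-1/2}]$ and set
$$\delta:=\beta/p,\qquad\Lambda:=\ln(1/\delta),\qquad T:=\lfloor p/(512\Lambda)\rfloor,\qquad K:=T\lfloor N/4\rfloor . \tag{2.2}$$
Assume $T\ge1$. Note that $\Lambda\ge1$, $m\le4\Lambda$ and $\ln(1+\delta^{-2})\le3\Lambda$.

The oracle keeps a set $\mathcal A_i$ of affine functions for each component. It answers a query $(i,x)\in Z\times\mathbb B$ by listing the members of $\mathcal A_i$ that are nonnegative at $x$.

**Procedure 2.2** (resisting oracle)

**Step 0** (*Initialization*). Set $E_0:=\mathbb R^p$ and all $Q_i:=\emptyset$. Choose a unit vector $v_0$. Set $\mathcal A_1:=\{\beta-\langle v_0,\cdot\rangle\}$, $\mathcal A_i:=\emptyset$ for $i>1$, and $t:=1$.

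**Step 1** (*Answering*). Answer the next $\lfloor N/4\rfloor$ queries $(i,x)$, each time adding $x$ to $Q_i$.

**Step 2** (*Splitting*). Let $J$ consist of the indices that were not queried in this round and have $|Q_i|\le T$. Split $v_{t-1}\in E_{t-1}$ as in (2.1), obtaining $i_k\in J$ and $a_k^t\in E_{t-1}$.

**Step 3** (*New direction*). Apply Lemma 2.1 to the current sets $Q_i$ and $E^0=\{v_0,\dots,v_{t-1}\}^\perp$, obtaining $E_t$. Let $G_t$ consist of the vectors of $E_t$ orthogonal to all $a_k^s$ with $s\le t$, and to $Q_{i_1}\cup\dots\cup Q_{i_m}$. Choose a unit $v_t\in G_t$.

**Step 4** (*Linking*). For $k=1,\dots,m$, add $\langle b_k^t,\cdot\rangle-2\delta$ to $\mathcal A_{i_k}$, where
$$b_k^t:=a_k^t-\langle a_k^t,v_{t-1}\rangle v_t .$$
If $t<T$, increase $t$ by 1 and return to Step 1.

The last vector $v_T$ is chosen after all $K$ answers have been given. We shall use this freedom in two different ways.

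**Lemma 2.3** *The procedure is well defined, and $\dim G_T\ge p/2$. For every choice of $v_T$, the final sets $\mathcal A_i$ have the following properties.*

(1) *They give the same answers to all $K$ queries.*

(2) *They have at most $p/8$ members in total, each with gradient norm at most $\sqrt2$.*

(3) *All members are nonpositive at $x^\circ:=\beta\sum_{t=0}^Tv_t$, and $|x^\circ|=\beta\sqrt{T+1}\le\beta\sqrt p/2$.*

(4) *If all members are at most $\delta$ at a point $x\in\mathbb B$, then $\langle v_T,x\rangle\ge\beta/2$.*

*Proof* There are at most $TN/4$ queries. Hence $\bar q\le T/4$, and fewer than $N/4$ indices have $|Q_i|>T$. Thus $|J|\ge N/2$ at Step 2. The codimension of $G_t$ is at most $T+3T\Lambda+2mT\le12T\Lambda\le p/2$.

(1) The set $Q_{i_k}$ has not changed since $E_{t-1}$ was chosen. By (2.1) and Step 3, the function added to $\mathcal A_{i_k}$ is at most $-\delta$ on $Q_{i_k}$. So no earlier answer changes.

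(2) There are at most $1+Tm\le5T\Lambda\le p/8$ members. Also $|b_k^t|^2\le2$, because $v_t\perp a_k^t$.

(3) The $v_s$ are orthonormal. We have $a_k^t\perp v_s$ for $s\le t-2$ because $a_k^t\in E_{t-1}$, and for $s\ge t$ by Step 3. Hence $\langle b_k^t,x^\circ\rangle=0$. Moreover, $\langle v_0,x^\circ\rangle=\beta$ and $T+1\le p/4$.

(4) Let $r:=v_{t-1}-\sum_ka_k^t$, so that $|r|\le\delta$. Then
$$\sum_kb_k^t=v_{t-1}-v_t-r+\langle r,v_{t-1}\rangle v_t .$$
Each $\langle b_k^t,x\rangle$ is at most $3\delta$, so $\langle v_{t-1}-v_t,x\rangle\le(3m+2)\delta$. Sum over $t$ and use $\langle v_0,x\rangle\ge\beta-\delta$. This gives $\langle v_T,x\rangle\ge\beta-6Tm\delta\ge\beta/2$. □

## 3 Lower bounds

We allow each evaluation to return the *germ* of the component at the trial point, that is, all its local information. The germ determines the value and the subgradient of least norm, so this can only help the method.

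### 3.1 The case of polynomial accuracy

**Lemma 3.1** *If $n$ is sufficiently large, $N\ge4$ and $\epsilon\le n^{-2}$, then $W(n,N,\epsilon)=\Omega(nN/\ln n)$.*

*Proof* Run Procedure 2.2 with $p=n$ and $\beta=n^{-1/2}$. Let $F_i$ be one half of the maximum of $0$ and the members of $\mathcal A_i$. The answers of the procedure determine the germs of these 1-Lipschitz functions, and $f_*=0$ by Lemma 2.3(3).

Suppose the method returns $u$ after at most $K$ evaluations. Finish the procedure with arbitrary queries and choose $v_T\perp u$. Lemma 2.3(4) gives $f(u)>\delta/2\ge n^{-2}$. Hence $W>K$, and $K=\Omega(nN/\ln n)$. □

### 3.2 Repeating the chain on smaller scales

We first work with averages, because every component of an average remains relevant near its minimizer. Let $N\ge4$ and $\nu:=\max\{p,N\}$, and suppose $p\ge2560\ln\nu$. Set
$$\beta:=\nu^{-4},\qquad\tau:=\nu^{-5},\qquad\rho:=\beta/4,\qquad\sigma:=\tau\rho^2/4=\nu^{-13}/64 .$$
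Then $\Lambda\le5\ln\nu$ in (2.2). Hence $T\ge1$ and $K=\Omega(pN/\ln\nu)$.

Call a family of convex functions $h_1,\dots,h_N$ on $\mathbb R^p$ *admissible* if:

- $0\le h_i(x)\le1+|x|^2$ for all $i$ and $x$;
- the average $h:=\frac1N\sum_ih_i$ has a minimizer $x_*$ with $|x_*|^2\le\tau/2$ and $h_*:=h(x_*)\le\tau$.

Such functions are 5-Lipschitz on $\mathbb B$, since they lie between 0 and 5 on $2\mathbb B$. A *strategy* is a deterministic rule that chooses the next query in $Z\times\mathbb B$ from the previous answers.

**Lemma 3.2** *For every integer $s\ge0$ and every strategy, there is an admissible family on which each of the first $sK$ trial points $x$ satisfies $h(x)-h_*\ge2\sigma^s$.*

*Proof* For $s=0$ take $h_i=0$. Let $s\ge1$ and assume the assertion for $s-1$.

*The first scale.* Run Procedure 2.2, answering with the germs of
$$g_i(x):=\tau|x|^2+\frac1p\sum_{\alpha\in\mathcal A_i}\max\{\alpha(x),0\}^2 .$$
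These answers are consistent by Lemma 2.3(1). Choose $v_T$ so that all $K$ trial points $q$ satisfy
$$\langle v_T,q\rangle\le|q|\big/\big(8\sqrt{T+1}\big). \tag{3.1}$$
Such a vector exists. Indeed, for a uniform unit vector $v$ in a $k$-dimensional subspace, the event $\langle v,q\rangle>\xi|q|$ has probability at most $e^{-k\xi^2/2}$ [1, Lem. 2.2]. So (3.1) fails with probability at most $Ke^{-p/(512T)}\le K\delta<1$.

Let $\hat x$ minimize $g:=\frac1N\sum_ig_i$. Since $g(\hat x)\le g(x^\circ)=\tau|x^\circ|^2$, we have $|\hat x|\le|x^\circ|$, and every member $\alpha$ satisfies
$$\max\{\alpha(\hat x),0\}^2\le pN\tau|x^\circ|^2\le p^2N\tau\beta^2\le\delta^2 .$$
Hence $\langle v_T,\hat x\rangle\ge\beta/2$ by Lemma 2.3(4). If a trial point had $|q-\hat x|<\rho$, then $|q|\le2\beta\sqrt{T+1}$. By (3.1) this would give $\langle v_T,\hat x-q\rangle\ge\rho$, a contradiction. So the first $K$ trial points are at distance at least $\rho$ from $\hat x$.

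Let $\bar g_i$ be the linearization of $g_i$ at $\hat x$. The average of the $\bar g_i$ is the constant $g(\hat x)$. Lemma 2.3(2,3) gives
$$\tau|x-\hat x|^2\le g_i(x)-\bar g_i(x)\le\tfrac12|x-\hat x|^2, \tag{3.2}$$
$$g_i(x)\le\tau|x|^2+\tfrac14|x-x^\circ|^2\le\tfrac12+|x|^2. \tag{3.3}$$

*Inserting the next scales.* For any admissible family $(h_i')$, write $x':=(x-\hat x)/\rho$ and define
$$h_i(x):=\max\big\{g_i(x),\ \bar g_i(x)+\sigma\big(1+h_i'(x')\big)\big\}. \tag{3.4}$$
If $|x'|\ge1$, the first term is strictly larger. This follows from (3.2), because $\sigma(2+|x'|^2)<4\sigma|x'|^2=\tau|x-\hat x|^2$. In particular, the first $K$ answers are correct for $(h_i)$.

If $|x'|^2\le\tau/2$, the second term attains the maximum, because $\frac12|x-\hat x|^2\le\sigma$. Averaging (3.4), we obtain
$$h(x)\ge g(\hat x)+\sigma\big(1+h'(x')\big),$$
with equality at $x_*:=\hat x+\rho x_*'$. Thus $x_*$ minimizes $h$, and $h_*=g(\hat x)+\sigma(1+h_*')\le g(\hat x)+2\sigma$. Consequently,
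$$h(x)-h_*\ge\sigma\big(h'(x')-h_*'\big)\ \text{ for all }x,\qquad h(x)-h_*\ge2\sigma\ \text{ if }|x'|\ge1. \tag{3.5}$$

The family $(h_i)$ is admissible. Indeed, $0\le h_i\le g_i+3\sigma\le1+|x|^2$ by (3.3). Also $h_*\le\tau|x^\circ|^2+2\sigma\le\tau$, and $|x_*|^2\le\beta^2p\le\tau/2$.

*The induction.* After its first $K$ queries, the given strategy induces a strategy for $(h_i')$. A query $(i,x)$ with $|x'|\le1$ is answered through (3.4) by querying $(i,x')$. Any other query is answered from $g_i$, and is matched with a dummy query. Choose $(h_i')$ by the induction hypothesis for this induced strategy. Then (3.5) gives the assertion. □

### 3.3 Synthesis

We regard the output of a method as one more query, repeated indefinitely. Since $\nu>192$,
$$\sigma^s/3>\nu^{-14s}\qquad(s\ge1). \tag{3.6}$$

**Corollary 3.3** *Let $N\ge4$, $\nu:=\max\{n,N\}$, $n\ge2560\ln\nu$ and $\epsilon\le\nu^{-14}$. A deterministic method that minimizes the average of $N$ convex 1-Lipschitz functions on $C$ to accuracy $\epsilon$ needs $\Omega\big(nN\ln(1/\epsilon)/\ln^2\nu\big)$ evaluations in the worst case.*

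*Proof* Apply Lemma 3.2 with $p=n$ and $s:=\lfloor\ln(1/\epsilon)/(14\ln\nu)\rfloor\ge1$, using the functions $h_i/5$. By (3.6), none of the first $sK$ trial points is $\epsilon$-optimal. □

*Proof of Theorem 1.1(1)* We have $W(n,N,\epsilon)\ge W(n,1,\epsilon)\ge W(n,4,\epsilon)/4$, so we may assume $N\ge4$. Lemma 3.1 gives the first term. It also gives the second term if $\epsilon>n^{-14}$. Suppose therefore that $\epsilon\le n^{-14}$.

Apply §3.2 with $p:=\lceil n/2\rceil$ and $N':=\min\{N,\lfloor n/2\rfloor\}$ components, so that $\nu=p$. Let $x\in\mathbb R^p$ and $y\in\mathbb R^{N'}$ be disjoint blocks of coordinates of $u$. For an admissible family define
$$F_i(u):=\frac16\Big(h_i(x)+y_i-\frac1{N'}\sum_jy_j\Big)\quad(i\le N'),\qquad F_i:=0\quad(i>N').$$
These functions are 1-Lipschitz on $C$, and averaging gives $f(u)\ge h(x)/6$. Equality holds at $x=x_*$, $y_i=-h_i(x_*)$, with the other coordinates zero. This point lies in $C$, because $|x_*|\le1/2$ and $|y|\le N'h_*\le1/2$. Hence
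$$f(u)-f_*\ge(h(x)-h_*)/6 .$$

Each evaluation of an $F_i$ can be simulated by one query to the family $(h_i)$. Take $s:=\lfloor\ln(1/\epsilon)/(14\ln n)\rfloor\ge1$. Lemma 3.2 and (3.6) give $W\ge sK$, which has the order of the second term. □

## 4 A level method with incomplete scans

In §§4 and 5 we assume $0\le f\le1$ on $C$. This is arranged by one complete scan at the origin, after which we replace each $F_i$ by $(F_i-f(0)+1)/2$ and halve $\epsilon$. Put $L:=\ln(2/\epsilon)$.

As in [8], our level is a model value plus a gap. A successful scan now says nothing about the omitted components, so the gap must be able to move in both directions.

**Algorithm 4.1** (level method)

**Step 0** (*Initialization*). Set $\check f_1:=0$, $\gamma_1:=1$, $\theta:=e^{1/(5n)}$ and $k:=1$.

**Step 1** (*Level and trial point*). Set $l_k:=\min_C\check f_k$ and $\lambda_k:=l_k+\gamma_k$. Let $u^k$ be the centroid of $\{u\in C:\check f_k(u)\le\lambda_k\}$.

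**Step 2** (*Scan*). Choose $Z_k\subset Z$. Scan it at $u^k$, stopping if some $F_i(u^k)>\lambda_k$.

**Step 3** (*Updating*). If such an $i$ was found, let $\check f_{k+1}$ be the maximum of $\check f_k$ and the linearization of $F_i$ at $u^k$, and set $\gamma_{k+1}:=\theta\gamma_k$ (*null step*). Otherwise set $\check f_{k+1}:=\check f_k$ and $\gamma_{k+1}:=\gamma_k/\theta$ (*accepting step*). Increase $k$ by 1 and return to Step 1.

Call a level *high* if it exceeds $f_*+\epsilon$, and *low* otherwise. The next bound does not depend on the length of the run.

**Lemma 4.2** *For any choice of the sets $Z_k$, every finite run has the following properties.*

(1) *There are no more null steps than accepting steps.*

(2) *At most $19nL$ accepting steps have a high level.*

*Proof* (1) Since $l_k\ge0$ and $f\le1$, a null step requires $\gamma_k<1$. Hence the integer $a_k:=\log_\theta\gamma_k$ is never positive.

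(2) Set $d_k:=f_*+\epsilon-l_k\in[\epsilon,2]$, $\rho_k:=d_{k+1}/d_k\le1$ and $\Delta_k:=d_k-d_{k+1}$. Define
$$V_k(s):=\operatorname{vol}\{u\in C:\check f_k(u)\le l_k+s\}/\operatorname{vol}C .$$
Then $V_k(1)=1$ and $V_{k+1}(s-\Delta_k)\le V_k(s)$. Shrinking toward a minimizer of $\check f_k$ gives
$$V_k(s')\le\max\{1,s'/s\}^nV_k(s)\qquad(s,s'>0). \tag{4.1}$$
By Grünbaum's theorem [10], a halfspace that excludes the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. So at a null step,
$$V_{k+1}(\gamma_k-\Delta_k)\le(1-1/e)V_k(\gamma_k). \tag{4.2}$$

Let $D_k:=\max\{\gamma_k,d_k\}$ and $\Phi_k:=d_k^{2n}V_k(D_k)$. By (4.1), $\epsilon^{3n}\le\Phi_k\le2^{2n}$. Since $D_k-\Delta_k\ge\rho_kD_k$, (4.1) also gives
$$\Phi_{k+1}\le\rho_k^n\max\{1,D_{k+1}/D_k\}^n\,\Phi_k. \tag{4.3}$$

Call a null step *costly* if $\theta\gamma_k>d_k$. At every other step $D_{k+1}\le D_k$, so $\Phi$ does not increase. At a costly step $D_{k+1}=\theta\gamma_k$, and we claim that
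$$\Phi_{k+1}\le(1-1/e)\theta^n\Phi_k\le e^{-1/4}\Phi_k .$$
If $\rho_k\le1/2$, this follows from (4.3). Otherwise $\theta\le1+\rho_k$, and therefore
$$\gamma_k-\Delta_k\ge\gamma_k\big(1-\theta(1-\rho_k)\big)\ge\rho_k^2\gamma_k .$$
Now (4.1) and (4.2) give $V_{k+1}(D_{k+1})\le(\theta/\rho_k^2)^n(1-1/e)V_k(D_k)$, which proves the claim. Thus there are at most $12nL$ costly steps.

Finally, consider the integer $\max\{a_k,\lfloor\log_\theta d_k\rfloor\}$. A level is high exactly when $\gamma_k>d_k$, so this integer decreases by 1 at each high accepting step. It can increase only at a costly step, and then by at most 1. It starts at most at $5n\ln2$ and is always at least $5n\ln\epsilon-1$. The number of high accepting steps is therefore at most $12nL+5nL+1\le19nL$. □

## 5 Choosing the scanned components

We work in $\mathbb R^d$, where $d:=n+1$, and count points with multiplicity. Besides the theorems of Helly and Carathéodory, we use three standard facts [11, 13].

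- Every finite multiset has a *centerpoint*: each closed halfspace containing it contains at least a fraction $1/(d+1)$ of the points.
- For $h$ affine functions, the *pattern* recording which of them are nonnegative at $z$ takes at most $(h+1)^d$ values as $z$ ranges over $\mathbb R^d$.
- Consider a finite set system of VC-dimension at most $D$, and let $\eta,\pi>0$. With probability at least $1-\pi$, a number $r(D,\eta,\pi)$ of independent uniform samples form an *$\eta$-net*: they meet every member containing more than a fraction $\eta$ of the ground set.

Put $A:=20(d+1)$.

### 5.1 Replacing halfspaces by polyhedra

The next lemma and its proof are a crude version of the halfspace container lemma of Braverman et al. [2].

**Lemma 5.1** *There is $q=q(d)$ such that any $s$ points in $\mathbb R^d$ admit a list of $q$ affine functions with the following property. Every closed halfspace containing more than $2s/A$ of the points includes a polyhedron that contains more than $s/A$ of them and is defined by inequalities $\alpha\ge0$ with $\alpha$ in the list.*

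*Proof* Let $Y$ be a $1/(A(d+1))$-net of the points for differences of two sets of the form $\{\alpha\ge0\}$. Its size can be bounded in terms of $d$. For each $Y'\subset Y$, list generators of the polyhedral cone of affine functions that are nonnegative on $Y'$. The length of this list can also be bounded in terms of $d$.

Let $H=\{\alpha\ge0\}$. By Carathéodory's theorem, $\alpha$ is a positive combination of at most $d+1$ generators $\alpha_j$ associated with $Y'=Y\cap H$. Their polyhedron lies in $H$. Each set $H\cap\{\alpha_j<0\}$ misses $Y$, so together these sets contain at most $s/A$ points. □

### 5.2 Scheduling small batches

**Lemma 5.2** *There are $r=r(d)$, an even integer $M=O_d(N)$, and a deterministic rule with the following property. For $t=1,\dots,M$, the rule chooses a nonempty $B_t\subset Z$ with $|B_t|\le r$, and then receives an arbitrary point $z_t\in\mathbb R^d$. For every $i\in Z$, each closed halfspace containing at least $M/(2(d+1))$ of these points contains some $z_t$ with $i\in B_t$.*

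*Proof* Let $\bar\jmath:=\lfloor\log_2(AN)\rfloor$, and let $\mu$ be the least power of two exceeding $\bar\jmath$. We shall take $M$ to be a multiple of $A\mu$. Set
$$\ell_j:=\max\{2^{-j},1/\mu\}\,M/A\qquad(j\ge0).$$
The *windows of rank $j$* are the consecutive blocks of $\ell_j$ times in $\{1,\dots,M\}$. There are at most $2A\mu$ distinct windows, and $\sum_{j\le\bar\jmath}\ell_j\le3M/A$.

Each index has a rank $j$, initially 0, and weight $2^j$. Its current window is the window of that rank containing the current time. The rule uses a fixed table with $M$ rows, each having $r$ entries in $\{1,\dots,AN\}$. At time $t$ it performs the following steps.

**Step 1** (*Admission*). Admit an index of rank $j$ if the indices of rank at most $j$ have total weight at most $AN$. List the admitted indices in increasing order, each repeated as often as its weight. Pad the list with blanks to length $AN$.

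**Step 2** (*Batch*). Let $B_t$ consist of the indices at the positions given by row $t$, or let $B_t:=\{1\}$ if there are none. Receive $z_t$.

**Step 3** (*Rank updating*). Consider each index $i$, of rank $j$, whose window $I$ ends now. It *fails* if it is admitted and some closed halfspace contains more than $2|I|/A$ of the points $z_s$, $s\in I$, but none of those with $i\in B_s$. If it fails, raise its rank by 1. Otherwise lower its rank by 1 if $j\ge1$, it has spent the last $A$ windows at rank $j$, and $\ell_{j-1}$ divides $t$.

The windows used by one index partition the times. Call an index together with one of these windows an *episode*. A change between ranks $j$ and $j+1$ occurs only at a multiple of $\ell_j$, so admission is constant during an episode.

The *load* of an episode of rank $j$ is $2^j\ell_j\ge M/A$. Admitted episodes have total load at most $ANM$, so there are at most $A^2N$ of them.

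*Choosing the table.* Given a run, attach to each window the list of Lemma 5.1 for its points. Each failed episode $(i,I)$ then has a polyhedron that contains more than $|I|/A$ points of its window, but none of those with $i\in B_s$. The *scenario* of the run records:

- which admitted episodes fail, in chronological order with ties broken by index;
- which listed functions define the polyhedron of each failed episode;
- the set of all patterns on $\mathbb R^d$ of the $h\le2A\mu q$ listed functions.

Over all tables and runs, there are at most $2^{(q+1)A^2N+h(h+1)^d}$ scenarios. The exponent does not depend on $M$ or $r$. It is $O_d(N)$, because $h=O_d(\ln(2N))$. Let $M$ be the least multiple of $A\mu$ that is at least this exponent.

A scenario determines all ranks and all lists of Step 1. For a time $t$ and a point $z$, let $R_t(z)$ be the set of positions occupied at time $t$ by episodes that end in failure and whose polyhedra contain $z$. The set system $\{R_t(z):z\in\mathbb R^d\}$ is determined by the scenario. It has at most $(sq+1)^d$ traces on any $s$ positions, so its VC-dimension is bounded in terms of $d$.

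Put $\eta:=1/(8A^3)$. Choose $r=r(d)$ so that a uniformly random row fails to be an $\eta$-net for such a system with probability at most $8^{-1/\eta}$. For a fixed scenario and independent rows, the probability that at least $\eta M$ rows are not $\eta$-nets is at most $2^M8^{-M}$. There are at most $2^M$ scenarios. Hence some table has fewer than $\eta M$ such rows in every scenario. Fix this table.

*Bounding the load.* In any run, row $t$ misses $R_t(z_t)$, by the defining property of the polyhedra. Therefore
$$\sum_t|R_t(z_t)|\le2\eta ANM .$$
Let $\varphi_j$ be the number of failures at rank $j$. Each contributes more than $2^j\ell_j/A$ to this sum, so
$$\Psi:=\sum_j\varphi_j2^j\ell_j\le NM/(4A).$$

A stay at rank $j\ge1$ lasts at most $A+1$ windows. It begins with a promotion from $j-1$ or a demotion from $j+1$, so there are at most $\varphi_{j-1}+\varphi_j$ such stays. Since $\ell_j\le\ell_{j-1}$, the total load of all episodes is at most
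$$NM+3(A+1)\Psi\le2NM .$$
Thus the total weight exceeds $AN$ at no more than $2M/A$ times.

*Conclusion.* Fix $i$ and a closed halfspace $H$ containing no $z_t$ with $i\in B_t$. We count the points of $H$ according to the episodes of $i$.

The episodes that are not admitted cover at most $2M/A$ times. The admitted episodes that do not fail contribute at most $2M/A$ points.

Failures occur only at ranks $j\le\bar\jmath$. Except for the last failure at rank $j$, each is followed by its own demotion from $j+1$ to $j$. That demotion ends a stay of length at least $A\ell_{j+1}\ge A\ell_j/2$. These stays are disjoint, so the failed episodes cover at most $2M/A+\sum_{j\le\bar\jmath}\ell_j\le5M/A$ times.

Altogether $H$ contains at most $9M/A<M/(2(d+1))$ points. □

### 5.3 Synthesis

Scanning a whole batch would make the coefficient of $L$ depend on $r$. Helly's theorem lets us scan only $n+1$ components at a time.

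*Proof of Theorem 1.1(2)* For $N\le n$, use (1.2). Otherwise set
$$S:=2^{r+1}+\lceil76nL/M\rceil .$$
Run Algorithm 4.1, without restarts, for $M$ stages of $S$ accepting steps each.

In stage $t$, obtain $B_t$ from Lemma 5.2. Give each subset of $B_t$ of size $\min\{n+1,|B_t|\}$ a *label*: the least level at which it has been accepted during this stage, initially $+\infty$. Always scan a subset with the largest label. There are at most $2^r\le S/2$ subsets, so the largest label $\bar\lambda_t$ at the end of the stage is finite.

For $i\in B_t$, take the convex hull of the points accepted during the stage with $i\in Z_k$ and $\lambda_k\le\bar\lambda_t$. Any $n+1$ or fewer of these polytopes intersect. By Helly's theorem they have a common point $\bar u^t$, which can be found without further evaluations. Pass $z_t:=(\bar u^t,\bar\lambda_t)$ to the rule. By convexity,
$$z_t\in\operatorname{epi}F_i\qquad\text{for all }i\in B_t. \tag{5.1}$$

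If $\bar\lambda_t$ is high, every subset had a high label whenever it was scanned in that stage. Each subset was then accepted at a low level at most once. So the stage has at least $S/2$ high accepting steps. By Lemma 4.2(2), at most $38nL/S\le M/2$ stages have a high $\bar\lambda_t$.

Let $(\bar u,\bar\lambda)$ be a centerpoint of the $M/2$ points $z_t$ with the smallest last coordinates. It lies in their convex hull, so $\bar u\in C$ and $\bar\lambda\le f_*+\epsilon$. Every closed halfspace containing it contains at least $M/(2(d+1))$ of the points $z_t$. By Lemma 5.2 and separation, it belongs to $\operatorname{conv}\{z_t:i\in B_t\}$ for every $i$. Now (5.1) gives
$$f(\bar u)\le\bar\lambda\le f_*+\epsilon .$$

By Lemma 4.2(1), the number of evaluations, including the initial scan, is at most
$$N+2(n+1)MS\le152\,n(n+1)L+O_n(N).$$
Since $L=O(\ln(1/\epsilon))$ for the original accuracy $\epsilon\le1/2$, the bound follows. □

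**Remark 5.3** (1) After the initial normalization, no scan examines more than $n+1$ components. The method need not evaluate $f$ at the point it returns.

(2) The method is not meant for computation. It uses centroids and centerpoints, its table is shown to exist by counting, and $c_n$ is very large.

(3) Two gaps remain for deterministic methods. One is the factor $\ln^2n$. The other is the best coefficient of $N$ in Theorem 1.1(2), which matters when $N$ is much larger than $n$ and the accuracy lies between the regimes listed in §1.

## References

1. Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry. Cambridge University Press (1997)
2. Braverman, M., Kol, G., Moran, S., Saxena, R.R.: Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547 (2019)
3. Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Thinking inside the ball: near-optimal minimization of the maximal loss. arXiv:2105.01778 (2021)
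4. Chan, T.M.: Deterministic algorithms for 2-d convex programming and 3-d online linear programming. J. Algorithms 27 (1998)
5. Chazelle, B., Matoušek, J.: On linear-time deterministic algorithms for optimization problems in fixed dimension. J. Algorithms 21 (1996)
6. Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM 42 (1995)
7. Gao, F., Guibas, L.J., Kirkpatrick, D.G., Laaser, W.T., Saxe, J.: Finding extrema with unary predicates. Algorithmica 9 (1993)
8. Gaudioso, M., Giallombardo, G., Miglionico, G.: An incremental method for solving convex finite min-max problems. Math. Oper. Res. 31 (2006)
9. Gladin, E., Popova, A., Babinskii, G.: Sampled-max subgradient method for convex finite-max optimization. arXiv:2609.32872 (2026)
10. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. 10 (1960)
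11. Haussler, D., Welzl, E.: ε-nets and simplex range queries. Discrete Comput. Geom. 2 (1987)
12. Kiwiel, K.C.: Bundle methods for convex minimization with partially inexact oracles. Technical report, Systems Research Institute, Warsaw (2009, revised 2010)
13. Matoušek, J.: Lectures on Discrete Geometry. Springer (2002)
14. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
15. de Oliveira, W., Sagastizábal, C.: Level bundle methods for oracles with on-demand accuracy. Optim. Methods Softw. 29 (2014)
16. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
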